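# A Phase Transition in the Worst-Case Dwell Time for High-Gain Model-Independent Leader Tracking on Directed Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Anderson and Yu showed that a model-independent algorithm lets Euler-Lagrange agents track a leader on a directed network that switches slowly enough. We determine how slowly the network must switch in the worst case at high gain, up to factors polynomial in the number $n$ of followers. Agents have at least two degrees of freedom. Graphs have unit weights and a spanning tree rooted at the leader, and each follower senses at most $d$ agents, with $d\ge2$ fixed and $n$ large. Let $\kappa$ be the ratio of the upper to the lower inertia bound, and measure time in units of the lower inertia bound divided by the damping gain. The critical dwell time for semi-global practical tracking is then zero if $\kappa=1$, about $d^{n/2}$ if $1<\kappa\le3+2\sqrt2$, and about $d^n$ if $\kappa>3+2\sqrt2$. The lower bounds come from agents with constant inertia that diverge exponentially under periodic switching.

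**Index Terms:** model-independent control, Euler-Lagrange agent, switching network, dwell time, lower bound

## I. Introduction

Scalar single integrators reach consensus however quickly their network switches among finitely many graphs with a common root [2]. For mechanical agents the picture is less complete. An inertia matrix turns the force exerted by a neighbour into an acceleration in a different direction, so the convexity argument behind the scalar result is lost.

Two approaches to Euler-Lagrange agents on directed switching networks are relevant here. *Adaptive* algorithms use a linear parametrisation of the dynamics [3], [4]. *Model-independent* algorithms use only bounds on the dynamics. They were studied on undirected graphs in [5] and on fixed directed graphs in [6]. Ye, Anderson and Yu [1] treated a moving leader and a switching directed graph. Their algorithm has position gain $\eta$, damping gain $\eta\mu$, and a signum term with gain $\beta$. It achieves semi-global tracking if the gains are large and each graph is held for a sufficiently long dwell time $\pi_d$ [1, Theorem 4].

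### A. Motivation for Lower Bounds

The dwell time in [1] comes from multiple Lyapunov functions, and it grows at least like $\log\eta$ when $\mu$ is fixed. One expects high gain to help instead, as it does for identical linear agents [7]. The natural time unit is $k_{\underline m}/(\eta\mu)$, where $k_{\underline m}$ is the lower inertia bound.

The question is how many such units are needed. The slowest time constant of a network of in-degree $d$ can be about $d^n$ units, and the usual dwell-time argument waits at least that long. Scalar agents do not need to wait at all. Sufficient conditions alone cannot locate Euler-Lagrange agents between these extremes.

### B. Contributions of this paper

We answer the question for the algorithm of [1] at high gain, on leader-rooted unit-weight graphs of in-degree at most $d\ge2$. We take $n$ large and assume at least two degrees of freedom. Up to polynomial factors, the worst-case dwell time for semi-global practical tracking is as follows.

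| Ratio $\kappa$ of inertia bounds | Dwell time in units of $k_{\underline m}/(\eta\mu)$ |
|---|---|
| $\kappa=1$ | $0$ |
| $1<\kappa\le3+2\sqrt2$ | $d^{n/2}$ |
| $\kappa>3+2\sqrt2$ | $d^n$ |

The first row is classical. In the second, the network only has to wait for the *square root* of the worst time constant. In the third, the full time constant is needed.

The reason is that a network can store one vector for a time of about $d^n$, but two vectors only for about $d^{n/2}$. Each switch replaces a stored vector by an inertia-weighted average. With two stored vectors, any pair of non-commuting inertia matrices can produce growth. With one, growth requires $\kappa>3+2\sqrt2$.

The high-gain limit of the algorithm is a matrix-scaled consensus system [8]. A related system with orthogonal projections as scalings is stable on jointly strongly connected switching networks, under an observability condition [9]. Jump maps arising from a change of slow variables appear in [10]. The constant $3+2\sqrt2$ comes from Strang's work on Jordan products [11]. We know of no earlier lower bound on the dwell time of this algorithm, and no earlier upper bound of square-root type.

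Section II gives background and states the problem. Section III studies fixed networks, and Section IV proves the main theorem. Section V gives an example and Section VI concludes.

## II. Background and Problem Statement

### A. Mathematical Notation and Matrix Theory

We write $|\cdot|$ for the Euclidean norm on $\mathbb C^p$ and the corresponding matrix norm. For a stacked vector $x=(x_1,\dots,x_n)$, put $\|x\|=\max_i|x_i|$. Operator norms are induced norms, and $\rho(\cdot)$ is the spectral radius. Let $\mathcal M_\kappa$ be the set of real symmetric $p\times p$ matrices with spectrum in $[1,\kappa]$, and put $\kappa_c=3+2\sqrt2$. In estimates for large $n$, constants may depend on $d$, $p$ and $\kappa$.

We use the Crouzeix-Palencia theorem [12]. For an operator $A$ on a finite-dimensional complex inner product space and an entire function $f$, the norm of $f(A)$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $A$.

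Parts (a) and (b) of the next lemma go back to [11], and part (c) to [13].

**Lemma 1.** *Let $p\ge2$.*

*(a) If $\kappa\le\kappa_c$, then $(Uz)^\top Vz\ge0$ for all $U,V\in\mathcal M_\kappa$ and $z\in\mathbb R^p$.*

*(b) If $\kappa>\kappa_c$, then $z^\top UVz<0$ for some $U,V\in\mathcal M_\kappa$ and some $z$.*

*(c) If $U,V$ are symmetric positive definite and do not commute, then $z^\top(UV)^kz<0$ for some $k\ge1$ and some $z$.*

*Proof.* (a) Since $(U-I)(\kappa I-U)\ge0$,
$$(1+\kappa)z^\top Uz\ge|Uz|^2+\kappa|z|^2\ge2\sqrt\kappa\,|z||Uz|.$$
The number $2\sqrt\kappa/(1+\kappa)$ is at least $1/\sqrt2$ exactly when $\kappa\le\kappa_c$. In that case $Uz$ and $Vz$ are both within angle $\pi/4$ of $z$.

(b) In the plane, equality holds above for $U=\mathrm{diag}(1,\kappa)$ and $z=(\sqrt\kappa,1)$. Let $V=JUJ$, where $J$ is the reflection fixing $z$. Then $Uz$ and $Vz$ lie on opposite sides of $z$, each at an acute angle greater than $\pi/4$. For $p>2$, append an identity block.

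(c) The matrix $UV$ is diagonalisable with positive eigenvalues, and it is not symmetric. It therefore has unit eigenvectors $v_1,v_2$ with eigenvalues $\lambda_1>\lambda_2$ and $c=v_1^\top v_2\ne0$. On their span, the quadratic form of $(UV)^k$ is indefinite if $c^2(\lambda_1^k+\lambda_2^k)^2>4\lambda_1^k\lambda_2^k$. This holds for large $k$. ∎

**Lemma 2.** *Let $\Phi_n=W_nQ_n+E_n$, where $W_n:\mathbb R^p\to\mathbb R^{np}$ and $Q_n:\mathbb R^{np}\to\mathbb R^p$ have bounded norms and $\|E_n\|\to0$. If $Q_nW_n\to Y$ and $\rho(Y)>1$, then $\rho(\Phi_n)>1$ for large $n$.*

*Proof.* Take a small circle around an eigenvalue of $Y$, lying outside the closed unit disc and avoiding the spectrum of $Y$. For large $n$ it encloses an eigenvalue of $Q_nW_n$, and hence one of $W_nQ_n$. On this circle,
$$(\lambda-W_nQ_n)^{-1}=\lambda^{-1}\big(I+W_n(\lambda-Q_nW_n)^{-1}Q_n\big)$$
is bounded uniformly in $n$. So for large $n$, no eigenvalue of $W_nQ_n+tE_n$ crosses the circle as $t$ goes from $0$ to $1$. ∎

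### B. Graph Theory

The leader is agent $0$ and the followers are $1,\dots,n$. Put $a_{ij}=1$ if follower $i$ senses agent $j\ne i$, and $a_{ij}=0$ otherwise. Let $\mathcal F_{n,d}$ be the set of such graphs that contain a spanning tree rooted at the leader and in which each follower senses at most $d$ agents. The follower block $L$ of the Laplacian has $L_{ii}=\sum_{j=0}^na_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$.

By the matrix-forest theorem [14], a principal minor of $L$ of order $k$ counts the ways in which those $k$ followers can each select one sensed agent without forming a cycle. Every such minor therefore lies in $[1,d^k]$.

Let $G=L^{-1}$. Consider the random walk that jumps to each sensed agent at rate one and stops at the leader. Then $G_{ij}$ is the expected time spent at $j$ when starting from $i$. Hence $0\le G_{ij}\le G_{jj}$ and $G_{jj}\ge1/d$. By Cramer's rule, the largest entry $\bar G$ of $G$ satisfies $\bar G\le d^{n-1}$.

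The following lemma is the source of the square root.

**Lemma 3.** *For every graph in $\mathcal F_{n,d}$ there are $r,\ell\in[0,1]^n$ with $\ell^\top r\ge1$ such that, for all $i,j$,*
$$G=\bar G\,r\ell^\top+\Delta,\qquad|\Delta_{ij}|\le d^{n/2},\qquad\ell_j(1-r_j)\le d^{n/2}/\bar G.$$

*Proof.* Choose $o$ with $G_{oo}=\bar G$. Put $r_i=G_{io}/\bar G$ and $\ell_j=G_{oj}/\bar G$, so that $r_o=\ell_o=1$. The number $r_i$ is the probability of reaching $o$ from $i$. Thus $\Delta_{ij}=G_{ij}-r_iG_{oj}$ is the expected time spent at $j$ before reaching $o$. It follows that $0\le\Delta_{ij}\le\Delta_{jj}\le\bar G$ and $\Delta_{oo}=0$.

For $j\ne o$, let $L_{[o,j]}$ be $L$ with rows and columns $o,j$ deleted. Jacobi's identity gives
$$\Delta_{jj}^2\le\bar G\Delta_{jj}=G_{oo}G_{jj}-G_{jo}G_{oj}=\frac{\det L_{[o,j]}}{\det L}\le d^{n}.$$
Finally, $\bar G\ell_j(1-r_j)=G_{oj}-r_jG_{oj}\le G_{jj}-r_jG_{oj}=\Delta_{jj}$. ∎

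### C. Euler-Lagrange Systems

Follower $i$ has coordinates $q_i\in\mathbb R^p$ and obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+\zeta_i=\tau_i.$$
As in [1], $M_i$ is symmetric and
$$k_{\underline m}I\le M_i\le k_{\overline M}I,\quad\dot M_i=C_i+C_i^\top,\quad|C_i|\le k_C|\dot q_i|,\quad|g_i|\le k_g,\quad|\zeta_i|\le k_\zeta.$$
The leader's trajectory is $\mathcal C^2$, with $|\dot q_0|\le k_p$ and $|\ddot q_0|\le k_q$. Agents and leaders that satisfy these bounds are called *admissible*. Put
$$\kappa=k_{\overline M}/k_{\underline m},\qquad\xi=k_g+k_\zeta+k_{\overline M}k_q+k_Ck_p^2.$$

### D. Problem Statement

The algorithm of [1] is
$$\tau_i=-\eta\sum_{j=0}^na_{ij}(t)\big[(q_i-q_j)+\mu(\dot q_i-\dot q_j)\big]-\beta\,\mathrm{sgn}\big[(q_i-\hat r_i)+\mu(\dot q_i-\hat v_i)\big].\tag{1}$$
Here $\hat r_i$ and $\hat v_i$ are estimates of $q_0$ and $\dot q_0$, supplied in [1] by a finite-time observer. Except in Corollary 1, their accuracy plays no role. Solutions are understood in the sense of Filippov, and $\tilde q_i=q_i-q_0$.

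A switching signal has dwell time $\pi_d$ if each graph, including the first, is held for at least $\pi_d$. Switching may continue for ever, as it does under the periodic signal simulated in [1].

**Definition 1.** Fix $n,d,p$ and the bounds above. A number $T>0$ is *sufficient* if, for all $\mu,\beta>0$ and every bounded set of initial errors, there are $\eta_0,c>0$ with the following property. For all $\eta\ge\eta_0$, all admissible agents and leaders, and all switching signals in $\mathcal F_{n,d}$ with dwell time $k_{\underline m}T/(\eta\mu)$, every solution starting in that set satisfies
$$\limsup_{t\to\infty}\big(\|\tilde q(t)\|+\|\dot{\tilde q}(t)\|\big)\le c/\eta.$$
The *critical dwell time* $T^*$ is the infimum of the sufficient $T$.

Our problem is to estimate $T^*$. Dividing the equations of motion by $k_{\underline m}$, we assume from now on that $k_{\underline m}=1$.

## III. The High-Gain Limit on Fixed Directed Networks

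### A. Error Dynamics

Put $x_i=\tilde q_i+\mu\dot{\tilde q}_i$, and let a prime denote differentiation in the fast time $s=\eta\mu t$. Write $\varsigma_i\in[-1,1]^p$ for the value of the signum in (1). Substitution gives
$$M_ix_i'+\frac{C_ix_i}{\eta\mu}=-\sum_{j=1}^nL_{ij}x_j+\frac{f_i-\mu\beta\varsigma_i}{\eta\mu},\qquad\mu\dot{\tilde q}_i=x_i-\tilde q_i,\tag{2}$$
where
$$f_i=M_i\dot{\tilde q}_i+C_i\tilde q_i-\mu(g_i+\zeta_i+M_i\ddot q_0+C_i\dot q_0).$$
This leads us to the *frozen system*
$$x'=-Ax,\qquad A=M^{-1}(L\otimes I_p),\qquad M=\mathrm{diag}(M_1,\dots,M_n),\tag{3}$$
with constant $M_i\in\mathcal M_\kappa$. All estimates in this section are uniform in these matrices and in the graph from $\mathcal F_{n,d}$.

### B. Decay and Smoothing

The weights in the next proof are those of [15]. The sector bound uses a classical cycle decomposition; compare [16].

**Lemma 4.** *For large $n$ and all $s>0$,*
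$$\|e^{-sA}\|\le d^{2n}e^{-s/(2\kappa n\bar G)},\tag{4}$$
$$\|A^ne^{-sA}\|\le d^{2n}(n^2/s)^n.\tag{5}$$

*Proof.* Let $u=G\mathbf 1$ and $v=G^\top\mathbf 1$. Their entries lie in $[1/d,n\bar G]$. Put $\gamma_i=v_i/u_i$ and $\langle x,y\rangle_\gamma=\sum_i\gamma_ix_i^*M_iy_i$. Passing from the associated operator norm to $\|\cdot\|$ costs a factor of at most $\sqrt{\kappa n}\,nd^n$, which is below $d^{2n}/3$ for large $n$.

The matrix $\mathrm{diag}(v)L\,\mathrm{diag}(u)$ has row sums $v_i$ and column sums $u_i$. Hence the weights
$$w_{ij}=v_ia_{ij}u_j,\qquad w_{i0}=v_i,\qquad w_{0i}=u_i\qquad(1\le i,j\le n)$$
form a circulation on $\{0,\dots,n\}$. With $y_i=x_i/u_i$ and $y_0=0$,
$$\langle x,Ax\rangle_\gamma=\sum_{i,j=0}^nw_{ij}\,y_i^*(y_i-y_j).\tag{6}$$
Therefore
$$\mathrm{Re}\langle x,Ax\rangle_\gamma=\tfrac12\sum_{i,j}w_{ij}|y_i-y_j|^2\ge\tfrac12\sum_iv_i|y_i|^2\ge\frac{\langle x,x\rangle_\gamma}{2\kappa n\bar G},\tag{7}$$
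which proves (4).

A circulation is a nonnegative combination of simple directed cycles. A cycle of length $k\le n+1$ contributes to (6) the quadratic form of a normal matrix with eigenvalues $1-e^{2\pi\mathrm ij/k}$. These eigenvalues lie in the convex cone $\{|\lambda|\le n\,\mathrm{Re}\,\lambda\}$, so the numerical range of $A$ lies there too. On this cone, $|\lambda^ne^{-s\lambda}|\le(n^2/s)^n$. The Crouzeix-Palencia theorem now gives (5). ∎

### C. Networks with One Slow Mode

For $r,\ell\in[0,1]^n$ with $\ell^\top r\ge1$, define
$$\bar M=\sum_i\ell_ir_iM_i,\qquad Rz=r\otimes z,\qquad Qx=\bar M^{-1}\sum_i\ell_iM_ix_i.\tag{8}$$
Then $I\le\bar M\le\kappa nI$, $QR=I$, $\|R\|\le1$ and $\|Q\|\le\kappa\sum_i\ell_i$.

**Lemma 5.** *Suppose that $G=Hr\ell^\top+\Delta$, with $r,\ell$ as above, $|\Delta_{ij}|\le\theta$, $1\le\theta\le n^{-3}H$ and $H\le d^n$. For large $n$ and all $s\ge n^6\theta$,*
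$$\big\|e^{-sA}-R\,e^{-s\bar M^{-1}/H}Q\big\|=O(n^4\theta/H).$$

*Proof.* Put $\epsilon=\theta/H$. Since $A^{-1}=(G\otimes I_p)M$, the matrix $K=A^{-1}/H$ differs from $K_0=R\bar MQ$ by at most $\kappa n\epsilon$ in norm. The resolvent of $K_0$ is
$$(\lambda-K_0)^{-1}=R(\lambda-\bar M)^{-1}Q+\lambda^{-1}(I-RQ).$$
Its norm is at most $9\kappa n$ whenever $\lambda$ has distance at least $1/3$ from $\{0\}\cup[1,\kappa n]$. Because $\epsilon\le n^{-3}$, a Neumann series shows that no such $\lambda$ is an eigenvalue of $K$, and that
$$\|(\lambda-K)^{-1}-(\lambda-K_0)^{-1}\|=O(n^3\epsilon).\tag{9}$$

Let $\mathcal C_0$ and $\mathcal C_1$ be the curves at distance $1/3$ from $\{0\}$ and from $[1,\kappa n]$, respectively. Let $P$ be the spectral projection of $K$ associated with $\mathcal C_0$. Then
$$e^{-sA}(I-P)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_1}e^{-s/(H\lambda)}(\lambda-K)^{-1}\,\mathrm d\lambda.$$
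The same integral with $K_0$ in place of $K$ equals $Re^{-s\bar M^{-1}/H}Q$. The curve $\mathcal C_1$ has length $O(n)$, and $|e^{-s/(H\lambda)}|\le1$ on it. By (9), the two integrals differ by $O(n^4\epsilon)$.

It remains to bound $e^{-sA}P$. We have
$$KP=\frac1{2\pi\mathrm i}\oint_{\mathcal C_0}\lambda(\lambda-K)^{-1}\,\mathrm d\lambda,$$
and the same integral with $K_0$ vanishes. So (9) gives $\|A^{-1}P\|\le cn^3\theta$ for a constant $c$. By (5), for large $n$,
$$\|e^{-sA}P\|=\|A^ne^{-sA}(A^{-1}P)^n\|\le d^{2n}(c/n)^n\le d^{-n}\le\epsilon.\qquad∎$$

### D. Traps

Our examples use a variant of the standard digraph with exponential hitting time. A *trap* has a *head* of $d-1$ agents and a *chain* $c_1,\dots,c_h$. Each head agent senses $c_1$. Agent $c_k$ senses the whole head and $c_{k+1}$, where $c_{h+1}$ is the leader.

A *trap graph* consists of one trap, together with any number of *leaves* and *idle* agents. A leaf senses one head agent, and an idle agent senses the leader. Every trap graph on $n$ followers belongs to $\mathcal F_{n,d}$. Define $r$ and $\ell$ by the following table, and $R$ and $Q$ by (8).

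| | head | $c_k$ | leaf | idle |
|---|---|---|---|---|
| $r$ | $1$ | $1-d^{k-h-1}$ | $1$ | $0$ |
| $\ell$ | $1/(d-1)$ | $d^{-k}$ | $0$ | $0$ |

**Lemma 6.** *For a trap graph, $\|Q\|\le2\kappa$. If $n\to\infty$, $h\ge n/3$ and $3n^6\le s=o(d^h)$, then $\|e^{-sA}-RQ\|\to0$.*

*Proof.* The first claim follows from $\sum_i\ell_i\le2$. Let $\chi$ be the indicator vector of the head. Direct calculation gives
$$Lr=d^{-h}\chi,\qquad L^\top\ell=\frac{d^{-h}}{d-1}\chi,\qquad\ell^\top\chi=1.$$
Let $e_j$ be a coordinate vector and put $\delta=Ge_j-d^h\ell_jr$. Then $L\delta=e_j-\ell_j\chi$. Multiplying by $\ell^\top$ shows that $\delta$ sums to zero over the head.

The chain equations thus read $d\,\delta_{c_k}-\delta_{c_{k+1}}=(e_j)_{c_k}$, with $\delta_{c_{h+1}}=0$. So $|\delta_i|\le1$ on the chain. The remaining equations give $|\delta_i|\le2$ on the head and $|\delta_i|\le3$ elsewhere.

Lemma 5 therefore applies with $H=d^h$ and $\theta=3$. Finally, $|e^{-s\bar M^{-1}/H}-I|\le s/d^h\to0$. ∎

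Thus a trap computes an inertia-weighted average of its members' values, stores it, and passes it to its leaves.

## IV. The Critical Dwell Time on Dynamic Networks

### A. From the Frozen System to the Closed Loop

**Lemma 7.** *Fix $n$ and $T>0$.*

*(a) Suppose there is a norm $\|\cdot\|_*$ such that $\|e^{-sA}\|_*<1$ for all $s\in[T,2T]$, all graphs in $\mathcal F_{n,d}$ and all $M_i\in\mathcal M_\kappa$. Then $T$ is sufficient.*

*(b) Suppose that, for some constant $M_i\in\mathcal M_\kappa$, a periodic signal holding each graph for fast time $T$ gives (3) a period map $\Phi$ with $\rho(\Phi)>1$. Give the agents these inertias and $C_i=0$. For all sufficiently large $\eta\mu^2$ and every $\beta$, the closed loop then has exponentially divergent solutions with $\|x(0)\|+\|\tilde q(0)\|=O((\beta+\xi)/\eta)$. In particular, $T^*\ge T$.*

*Proof.* Constants in this lemma may depend on $n$ and $T$, but not on $\eta$.

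(a) Scale the norm so that $\|\cdot\|\le\|\cdot\|_*$. By compactness, $\|e^{-sA}\|_*$ has a uniform bound $\varrho<1$ for $s\in[T,2T]$, and a uniform bound $b\ge1$ for $s\in[0,2T]$. Let $X_0$ bound $\|x(0)\|_*$ and $\|\tilde q(0)\|$, and put $X=bX_0+2$. Divide fast time into intervals $[s_j,s_{j+1})$, with lengths in $[T,2T]$, on each of which the graph is constant.

While $\|x\|,\|\tilde q\|\le X$, the quantities $\dot q_i$, $C_i$, $\dot M_i$ and $f_i$ are bounded independently of $\eta$. In particular, $M_i$ changes by $O(1/\eta)$ over one interval. So (2) becomes $x'=-A_jx+O(1/\eta)$, where $A_j$ is frozen at $s_j$. It follows that
$$\|x(s_{j+1})\|_*\le\varrho\|x(s_j)\|_*+O(1/\eta).$$
Hence $\|x(s)\|_*\le b\varrho^jX_0+c/\eta$ on the $j$th interval, for a constant $c$.

The second equation in (2) shows that $\|\tilde q\|$ cannot exceed the larger of $X_0$ and the running maximum of $\|x\|$. For $\eta>c$, the bound $X$ is therefore never reached. Both $\|x\|$ and $\|\tilde q\|$ then have upper limit at most $c/\eta$, and $\dot{\tilde q}=(x-\tilde q)/\mu$.

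(b) Put $\varepsilon=1/(\eta\mu^2)$. Equation (2) becomes
$$x'=-A(s)x+\varepsilon(x-\tilde q)+O\big((\beta+\xi)/\eta\big),\qquad\tilde q'=\varepsilon(x-\tilde q).$$
At $\varepsilon=0$, the unforced period map is $\mathrm{diag}(\Phi,I)$. So there is $\nu>0$ such that, for all small $\varepsilon$, this map has an eigenvalue of modulus at least $1+2\nu$.

Let $\phi_j$ be a corresponding unit left eigenvector applied to $(x,\tilde q)$ after $j$ periods. Then
$$|\phi_{j+1}|\ge(1+2\nu)|\phi_j|-c(\beta+\xi)/\eta.$$
If $|\phi_0|>c(\beta+\xi)/(\nu\eta)$, then $|\phi_j|\ge(1+\nu)^j|\phi_0|$ for all $j$. For large $\eta$, such initial errors exist in any fixed ball about zero. Neither $T$ nor any smaller number is therefore sufficient. ∎

### B. Main Result

**Theorem 1.** *Fix $d\ge2$, $p\ge2$ and the bounds of Section II-C. For all sufficiently large $n$, the critical dwell time of Definition 1 satisfies:*

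1. *if $\kappa=1$, then $T^*=0$;*
2. *if $1<\kappa\le3+2\sqrt2$, then $n^{-1}d^{n/2}\le T^*\le n^9d^{n/2}$;*
3. *if $\kappa>3+2\sqrt2$, then $n^{-1}d^n\le T^*\le n^3d^n$.*

*Each lower bound is realised by agents with constant inertia that diverge exponentially, as in Lemma 7(b). The switching is periodic, and uses four graphs in case 2 and two graphs in case 3.*

*Proof.* There are four parts. *Part 1* treats case 1 and the upper bound in case 3. *Part 2* proves the square-root upper bound. *Parts 3* and *4* construct the divergent networks.

*Part 1.* If $\kappa=1$, then $e^{-sA}=e^{-sL}\otimes I_p$. For every $s>0$, the matrix $e^{-sL}$ is nonnegative. Its row sums are below one, because the random walk reaches the leader by time $s$ with positive probability. By Lemma 7(a), every $T>0$ is sufficient.

For any $\kappa$ and $s\ge n^3d^n$, inequality (4) gives
$$\|e^{-sA}\|\le d^{2n}e^{-n^2/(2\kappa)}\le\tfrac12\tag{10}$$
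for large $n$. Hence $n^3d^n$ is sufficient.

*Part 2.* Let $\kappa\le\kappa_c$, $\theta=d^{n/2}$ and $s\ge n^9\theta$. Define
$$\|x\|_*=\inf\Big\{\sum_k|z_k|:\ x=\sum_k\omega^k\otimes z_k,\ \ \omega^k\in[0,1]^n,\ z_k\in\mathbb R^p\Big\},$$
where the sums are finite. This is a norm, and $\|x\|\le\|x\|_*\le n\|x\|$. It does not depend on the graph or the inertias. We show that $\|e^{-sA}\|_*<1$.

If $\bar G\le n^6\theta$, then (4) gives $\|e^{-sA}\|_*\le nd^{2n}e^{-n^2/(2\kappa)}<1$.

Otherwise $\epsilon=\theta/\bar G<n^{-6}$. Take $r,\ell$ from Lemma 3, and put $N=\sum_i\ell_iM_i$. The last inequality of Lemma 3 gives $|N-\bar M|\le\kappa n\epsilon$, so $|\bar M^{-1}N|\le1+\kappa n\epsilon$.

For $\omega\in[0,1]^n$, put $N_\omega=\sum_i\ell_i\omega_iM_i$. Both $N_\omega$ and $N-N_\omega$ are nonnegative combinations of the $M_i$. By Lemma 1(a), $(N_\omega y)^\top(N-N_\omega)y\ge0$ for every $y$, and so $|N_\omega y|\le|Ny|$. Therefore
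$$|N^{-1}N_\omega|=|N_\omega N^{-1}|\le1.$$
This gives
$$|Q(\omega\otimes z)|=|\bar M^{-1}N_\omega z|\le(1+\kappa n\epsilon)|z|.$$
By the definition of the norm, $|Qx|\le(1+\kappa n\epsilon)\|x\|_*$ for all $x$, and $\|Rz\|_*\le|z|$. Also,
$$|e^{-s\bar M^{-1}/\bar G}|\le e^{-n^8\epsilon/\kappa}\le e^{-n^6\epsilon}\le1-\tfrac12n^6\epsilon.$$
Lemma 5 with $H=\bar G$ now yields
$$\|e^{-sA}\|_*\le1-\tfrac12n^6\epsilon+O(n^5\epsilon)<1$$
for large $n$. By Lemma 7(a), $n^9d^{n/2}$ is sufficient.

*Part 3.* Both constructions use the following arrangement. Agents $1$ and $2$ are *visitors*. The other followers form two ordered lists $\mathcal B_1,\mathcal B_2$, whose sizes differ by at most one. A trap *on a list* uses the first $d-1$ members as its head and the rest, in order, as its chain.

The weights $\ell_i$ decay geometrically along the chain, and their sum tends to $d/(d-1)$. Moreover, $r_i\to1$ for agents whose distance from the end of the chain tends to infinity. The limits below follow from these facts by dominated convergence.

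Let $\kappa>\kappa_c$, and take $U,V,z$ from Lemma 1(b). Give the members of $\mathcal B_1$ inertia $\kappa U^{-1}$ and those of $\mathcal B_2$ inertia $\kappa V^{-1}$. Put $M_1=V$ and $M_2=U$. All these matrices lie in $\mathcal M_\kappa$. For an integer $k\ge1$, put
$$b=\frac d{d-1}-d^{-k},\qquad\alpha=\frac{d^{-k}}{b\kappa}.$$
Since $z^\top UVz<0$, we can fix $k$ so large that $|(I+\alpha UV)z|<|z|$. Then $Z=(I+\alpha UV)^{-1}$ satisfies $|Z|>1$.

For $i=1,2$, the graph $\mathcal G_i$ has one trap, on the list $\mathcal B_i$ followed by $\mathcal B_{3-i}$. Visitor $i$ is inserted at chain position $k$, and the other visitor is idle. The chain has length $h=n-d$.

Alternate between the two graphs, holding each for fast time $T=d^n/n$. By Lemma 6, the period map is
$$\Phi=R_2Q_2R_1Q_1+o(1).$$
In the state $R_2y$, visitor $1$ has value zero, while the value at each fixed place of $\mathcal B_1$ tends to $y$. The total weight of $\mathcal B_2$ in $\mathcal G_1$ tends to zero. Hence
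$$Q_1R_2\to(b\kappa U^{-1}+d^{-k}V)^{-1}b\kappa U^{-1}=Z.$$
In the same way, $Q_2R_1\to(I+\alpha VU)^{-1}=Z^\top$.

Apply Lemma 2 with $W_n=R_2Q_2R_1$ and $Q_n=Q_1$. The limit is $Y=ZZ^\top$, and $\rho(Y)=|Z|^2>1$. Lemma 7(b) gives the lower bound in case 3.

*Part 4.* Let $\kappa>1$. Give the visitors any fixed non-commuting inertias $M_1,M_2\in\mathcal M_\kappa$, and give every other follower inertia $I$. We use four graphs.

- $\mathcal G_0$ has a trap on $\mathcal B_1$, with both visitors as leaves. The members of $\mathcal B_2$ are idle.
- $\mathcal G_i$, for $i=1,2$, has a trap on $\mathcal B_1$, with visitor $3-i$ as a leaf. It has a separate trap on $\mathcal B_2$, with visitor $i$ inserted at chain position $1$.
- $\mathcal G_3$ has a trap on $\mathcal B_2$, with all other followers as leaves.

Every chain has length $n/2-O(1)$. Hold each graph for fast time $T=d^{n/2}/n$. By Lemma 6, we may replace each flow by the corresponding map $RQ$, with error $o(1)$. For $\mathcal G_1$ and $\mathcal G_2$, the lemma is applied separately to the two uncoupled groups of followers. The replacement maps have norm at most $2\kappa$, so the error in any product of fixed length is also $o(1)$.

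Say that a list *holds* $y$ if its members' values are uniformly bounded and tend to $y$ at each fixed place. Suppose that $\mathcal B_1$ holds $a$, that $\mathcal B_2$ holds $y$, and that the value of visitor $i$ tends to $a$. After $\mathcal G_i$, the list $\mathcal B_1$ still holds $a$, and the value of visitor $3-i$ tends to $a$. With $b=d/(d-1)-1/d$, the list $\mathcal B_2$ now holds
$$(bI+M_i/d)^{-1}(by+M_ia/d)=a+K_i(y-a),\qquad K_i=\Big(I+\frac{M_i}{bd}\Big)^{-1}.$$
The matrices $K_1,K_2$ are symmetric positive definite and do not commute. By Lemma 1(c), there is a fixed $k$ such that $S=(K_2K_1)^k$ has $z^\top Sz<0$ for some $z$. In particular, $|I-S|>1$.

A *round* applies $\mathcal G_0$, then the pair $\mathcal G_1,\mathcal G_2$ repeated $k$ times, and then $\mathcal G_3$. Let $a$ be the value stored in $\mathcal B_1$ by $\mathcal G_0$. That graph also gives both visitors the value $a$ and sets $y=0$. After the $k$ pairs, $\mathcal B_2$ holds $(I-S)a$. The graph $\mathcal G_3$ copies this value to $\mathcal B_1$.

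One period consists of this round, followed by the round with $\mathcal G_1$ and $\mathcal G_2$ interchanged. The second round multiplies the value in $\mathcal B_1$ by $I-S^\top$.

Let $Q_0$ be the map in (8) for $\mathcal G_0$. The period map then has the form $\Phi=W_nQ_0+o(1)$, where $W_n$ is bounded and
$$Q_0W_n\to(I-S)^\top(I-S).$$
The limit has spectral radius $|I-S|^2>1$. Lemmas 2 and 7(b) give the lower bound in case 2. ∎

The bounds in case 3 also apply to the exact tracking objective of [1]. Divergence excludes exact tracking, and the next result supplies the upper bound.

**Corollary 1.** *In the setting of Theorem 1, with any $\kappa$, suppose that $\beta>\xi$ and that $\hat r_i=q_0$, $\hat v_i=\dot q_0$ after a finite time. Fix $\mu$ and a bounded set of initial errors. For all sufficiently large $\eta$, a dwell time of $n^3d^nk_{\underline m}/(\eta\mu)$ ensures that $\tilde q$ and $\dot{\tilde q}$ converge to zero exponentially.*

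*Proof.* By Part 1, the errors are eventually $O(1/\eta)$. So eventually $|f_i|\le\mu\xi+O(1/\eta)\le\mu\beta$. Once the estimates are exact, $x_i^\top\varsigma_i\ge|x_i|$, and therefore $x_i^\top(f_i-\mu\beta\varsigma_i)\le0$.

While the graph is constant, put $E=\sum_i\gamma_ix_i^\top M_i(q_i)x_i$. Equations (2) and (7), together with $\dot M_i=C_i+C_i^\top$, give $E'\le-E/(\kappa n\bar G)$. Thus the decay estimates (4) and (10) hold along the nonlinear solution. Hence $x$ tends to zero exponentially, and by (2) so do $\tilde q$ and $\dot{\tilde q}$. ∎

**Remark 1 (Two agents are enough).** In Part 4, all but two followers are identical point masses. The remaining two may be arbitrarily close to point masses, provided their inertias do not commute. The size of $n$ needed depends on that pair.

**Remark 2 (Scope).** Theorem 1 uses only the boundedness of the signum term, so it also holds for the continuous approximation proposed in [1]. The gain thresholds in Lemma 7 depend on $n$. The theorem therefore describes large gain for each network size, and makes no claim about $n\to\infty$ at fixed gains.

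## V. An Example

The construction of Part 3 can be evaluated by hand. Take $p=d=2$ and
$$U=\begin{bmatrix}2&3\\3&10\end{bmatrix},\qquad V=\begin{bmatrix}2&-3\\-3&10\end{bmatrix},\qquad UV=\begin{bmatrix}-5&24\\-24&91\end{bmatrix}.$$
Both $U$ and $V$ have eigenvalues $1$ and $11$, so $\kappa=11$. With $k=2$ we obtain $b=7/4$, $\alpha=1/77$ and
$$I+\alpha UV=\frac{24}{77}\begin{bmatrix}3&1\\-1&7\end{bmatrix}.$$
Its smallest singular value is $24(\sqrt{26}-2)/77$, which gives $\rho(ZZ^\top)\approx1.07$. For large $n$ and high gain, the error can thus grow by about seven percent per period. This happens although each of the two graphs is held for $2^n/n$ time units, and each gives tracking on its own at high gain.

Such a value of $\kappa$ is realistic. For the two-link arms in [1, Table I], the inertia entry $m_2l_{c2}^2+I_2$ is $0.059$ for agent 1 and $0.596$ for agent 4. Any common inertia bounds for those arms have $\kappa>10$.

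## VI. Conclusion

We determined, up to polynomial factors, the worst-case high-gain dwell time that the algorithm of [1] needs for practical tracking on large unit-weight networks of in-degree at most $d\ge2$. For agents with at least two degrees of freedom, it jumps from zero to about $d^{n/2}$ as soon as the inertia bounds differ. It jumps again, to about $d^n$, when their ratio exceeds $3+2\sqrt2$. The polynomial factors have not been optimised. In the middle regime, we have not determined whether the shorter dwell time also gives exact tracking.
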